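# On the Exact Limits of Active Learning for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For logistic regression, the data efficiency of active learning is governed by the inverse of the limiting error. We ask what the best active learner can achieve for a neural network. We consider softmax networks of any depth whose unknown first layer has fixed width, with Gaussian inputs and with pool size and label budget proportional to the dimension. Given an arbitrarily weak pretrained estimate of generic strength, the optimal test error over all sequential learners converges to the value of a planning problem that does not involve the dimension. The result allows non-convex models and phase transitions. We also prove that adaptivity cannot lower the budget at which learning begins, and that the inverse-error law holds for networks at large budgets and low noise.

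## 1 Introduction

An active learner chooses which points to label, in the hope of needing fewer labels than random sampling. Whether this pays off depends strongly on the problem. Mussmann and Liang (2018) traced much of the variation to one number, the limiting error $\mathrm{Err}$. For logistic regression, under factorization and symmetry conditions, they showed that two-stage uncertainty sampling has asymptotic data efficiency between $1/(4\,\mathrm{Err})$ and $1/(2\,\mathrm{Err})$. They asked whether the conclusion extends to neural networks.

Their analysis concerns one algorithm, a convex model, and a budget that grows in fixed dimension. Networks are usually trained with budgets comparable to the number of parameters. In that regime the posterior can have many modes, and the learning curve can have plateaus and jumps.

How small can the error of *any* active learner be in this regime? Section 3 gives three answers.

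- **The optimal learning curve (Theorem 3.1).** We determine the limiting optimal error for every budget and pool size. The lower bound covers computationally unbounded learners that inspect the whole pool and adapt after every label. It is approached with a number of batches that does not grow with the dimension.
- **When adaptivity is useless (Theorem 3.2).** The budget at which predictions first become informative is exactly the same for active learning and random sampling.
- **When it helps (Theorem 3.3).** At large budgets and low noise, the optimal data efficiency is of order $1/\mathrm{Err}$. Sampling near the decision boundary achieves $(\ln 2)/(2\,\mathrm{Err})$, whatever the depth or number of classes.

The matching learner in Theorem 3.1 uses a weak pretrained estimate to break symmetries of the network. Our lower bounds also hold without one.

## 2 Setup

### 2.1 Networks

Fix a width $k$ and a finite label set $\mathcal Y$. An input is $x\sim\mathcal N(0,I_d/d)$. The first layer $W\in\mathbb R^{d\times k}$ produces $z=W^\top x$, and the label has law
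$$\varphi_y(z)=\frac{e^{g_y(z)}}{\sum_{y'}e^{g_{y'}(z)}}.$$
The known function $g:\mathbb R^k\to\mathbb R^{\mathcal Y}$ represents the rest of the network. The rows of $W$ are unknown independent draws from a known prior $\pi$. Logistic regression is the case of $k=1$, two labels and linear $g$.

### 2.2 Active Learners

The learner sees a pool of $N=\lfloor\beta d\rfloor$ independent inputs. It queries at most $\lfloor\alpha d\rfloor$ distinct points, where $\alpha\le\beta$, and then outputs any classifier. Each query may depend on the whole pool, earlier labels and independent random bits.

The learner also has a *hint* of strength $\lambda\ge0$: the matrix $\sqrt\lambda\,W$ plus standard Gaussian noise. Equivalently, it sees
$$Y(s)=sW+\Xi(s),\qquad 0\le s\le\lambda,$$
where $\Xi$ is a matrix of independent Brownian motions. At $\lambda=0$ there is no hint.

Let $\mathrm{OPT}_d(\alpha,\beta,\lambda)$ be the infimum over learners of the probability of misclassifying a fresh point.

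### 2.3 Data Efficiency

Let $\alpha_{\rm active}(\epsilon)$ be the infimum of those $\alpha$ for which $\limsup_d\mathrm{OPT}_d(\alpha,\beta,\lambda)\le\epsilon$ for some $\beta$. Define $\alpha_{\rm passive}(\epsilon)$ likewise for random sampling followed by the Bayes classifier, with the same hint. The data efficiency is
$$\mathrm{DE}(\epsilon)=\alpha_{\rm passive}(\epsilon)/\alpha_{\rm active}(\epsilon).$$

## 3 Theoretical Analysis

### 3.1 Multi-stage Plans

Write $A\cdot B=\operatorname{tr}(A^\top B)$, $|A|^2=A\cdot A$, $\gamma_Q=\mathcal N(0,Q)$ and $[P,I]=\{Q:P\preceq Q\preceq I\}$. Monotonicity of matrices always refers to $\preceq$.

A learner with posterior mean $m$ has *overlap* $Q=m^\top m/d$, and assigns to $x$ the *margin* $\omega=m^\top x\in\mathbb R^k$. Its predictions and error will turn out to be
$$p_y(\omega,Q)=(\varphi_y*\gamma_{I-Q})(\omega),\qquad \mathcal E(Q)=1-\int\max_yp_y(\omega,Q)\,\gamma_Q(d\omega).$$
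The function $\mathcal E$ is continuous, and nonincreasing by Jensen's inequality. The limiting error is $\mathrm{Err}=\mathcal E(I)$.

Suppose points with margin measure $\mu$ are labeled when the overlap is $P$. Their contribution at a later overlap $Q\in[P,I]$ is
$$H_{\mu,P}(Q)=2\int\sum_yp_y(\omega,Q)\log p_y(\omega,Q)\,(\mu*\gamma_{Q-P})(d\omega).$$
Random sampling corresponds to $H_{\rm pass}=H_{\delta_0,0}$.

The prior enters through the mutual information between $w\sim\pi$ and a Gaussian observation of it. With $\xi\sim\gamma_I$, set
$$\psi(\Lambda)=\operatorname{tr}\Lambda-2\,\mathrm{MI}(w;\Lambda^{1/2}w+\xi),\qquad R(Q)=\sup_{\Lambda\succeq0}\{\Lambda\cdot Q-\psi(\Lambda)\}.$$
The function $\psi$ is convex, with gradient in $[0,I]$ (Reeves et al., 2018). For Gaussian weights, $R(Q)=-\operatorname{tr}Q-\log\det(I-Q)$.

**Definition 3.1.** A *plan* for $(\alpha,\beta,\lambda)$ consists of levels $0=P_0\preceq\dots\preceq P_J\preceq I$ and finite measures $\mu_0,\dots,\mu_{J-1}$ on $\mathbb R^k$ satisfying three conditions.

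- **Budget.** $\sum_j\mu_j(\mathbb R^k)\le\alpha$.
- **Supply.** For each $j<J$, $\ \sum_{i\le j}\mu_i*\gamma_{P_j-P_i}\le\beta\gamma_{P_j}$ as measures.
- **Progress.** For each $j<J$ and $s\ge\lambda$, every maximizer of $s\operatorname{tr}Q+\Phi_j(Q)$ over $[P_j,I]$ satisfies $Q\succeq P_{j+1}$, where
$$\Phi_j=\sum_{i\le j}H_{\mu_i,P_i}-R.$$

Let $E(\alpha,\beta,\lambda)$ be the infimum of $\mathcal E(P_J)$ over all plans.

### 3.2 Sketch of Main Result

Our main result is that, for all but countably many $\lambda$,
$$\mathrm{OPT}_d(\alpha,\beta,\lambda)\to E(\alpha,\beta,\lambda).$$

The proof follows an observer who watches the learner and holds a Gaussian observation of $W$ with signal-to-noise matrix $\Lambda$. Let $f(a,\Lambda)$ be the observer's normalized log-likelihood after $ad$ labels. Its gradient in $\Lambda$ is the observer's overlap.

There are only $e^{O(d\log d)}$ possible query sequences. This is too few for the learner to find many points whose posterior fluctuations are non-Gaussian. We deduce that
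$$\partial_af=H_a(\nabla f),\tag{1}$$
where $H_a$ depends on the learner only through its current overlap and the margins it queries.

For $k>1$, the function $H_a$ need not be convex, and it changes with the learner's choices. However, both $\nabla H_a$ and $\nabla f$ are monotone. We show that this determines the solution of (1), including the location of its jumps. Discretizing time turns any learner into a plan, and any plan can be carried out in batches.

### 3.3 Notation

We condition the prior on $|W|^2\le2kd$, which changes all errors by $o(1)$. Overlaps may exceed $I$ slightly at finite $d$. We clip their eigenvalues at $1$ when inserting them into $p$, $\mathcal E$ or $\gamma_{I-Q}$.

**Information.** Let $i_t$ and $y_t$ be the $t$-th query and its label. Let $\mathcal G_{t,s}$ be generated by the pool, the random bits, the first $t$ labels and $Y$ on $[0,s]$. We use it only when these queries depend on no more of the hint. The posterior is then the prior times the likelihoods of the labels and hint.

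A $\sigma$-field $\mathcal G$ is *pure* on the event
$$\|\operatorname{Cov}(\operatorname{vec}W\mid\mathcal G)\|_{\rm op}\le d^{3/4}.$$

**Runs.** A *regular run* consists, for each $d$, of a learner making $n$ queries and deterministic levels $s_0\le\dots\le s_n$, with $n/d\to\alpha$ and $s_n\to\bar\lambda$. We require that $i_{t+1}$ is measurable for $\mathcal G_t=\mathcal G_{t,s_t}$, and that the expected number of impure $\mathcal G_t$ is $o(d)$.

Write $m_t,Q_t$ for the mean and overlap given $\mathcal G_t$. Set $\omega_t=m_t^\top x_{i_{t+1}}$ and $z_t=W^\top x_{i_{t+1}}$. Time indices above $n$ are read as $n$.

**The observer.** For $\Lambda\succ\bar\lambda I$ and large $d$, put $S=(\Lambda-s_nI)^{1/2}$ and $Y'=WS^2+\xi S$, with $\xi$ an independent standard Gaussian matrix. The observer knows $\mathcal O_t^\Lambda=\mathcal G_{t,s_n}\vee\sigma(Y')$. Its mean, overlap and queried margin are $m_t^\Lambda,Q_t^\Lambda,\omega_t^\Lambda$. With $w$ drawn from the prior, define
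$$f_t(\Lambda)=\frac2d\log\mathbb E_w\Big[e^{w\cdot(Y(s_n)+Y')-\frac12(w\Lambda)\cdot w}\prod_{u\le t}\varphi_{y_u}(w^\top x_{i_u})\Big].$$

**Limits.** A learner may behave differently on different outcomes, so we take limits outcome by outcome. The proofs use countably many quantities that vanish in probability or are bounded in probability. Errors depending on time, $\Lambda$ or a Fourier variable are first truncated at $1$ and averaged against a positive density.

Given $\varepsilon>0$, choose events $\Omega_d$, of probability at least $1-\varepsilon$ for large $d$, on which each quantity vanishes uniformly or stays bounded, respectively. A *typical sequence* picks one outcome from $\Omega_d$ for infinitely many $d$. Along a subsequence, the averaged errors vanish for almost every parameter value. To prove convergence in probability, it suffices to prove it along a subsequence of every typical sequence.

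### 3.4 Assumptions

**Assumption 1.** The prior $\pi$ has mean zero, identity covariance and finite fourth moments.

**Assumption 2.** Each difference $g_y-g_{y'}$ is $2L$-Lipschitz.

These hold throughout. They cover Gaussian, sparse and binary weights, and ReLU networks of any fixed depth.

The last assumption is used only in Theorem 3.3. Let $D(z)$ be the gap between the two largest logits. Let $D_3(z)$ be the gap between the first and third, with $D_3=\infty$ for two classes.

**Assumption 3.** The label $\arg\max_yg_y(z)$ is not almost surely constant. For $z\sim\gamma_I$, there are $p_0>0$ and $B\succ0$ such that, as $r\downarrow0$,
$$\Pr[D\le r]=p_0r+o(r),\qquad \mathbb E[\nabla D\nabla D^\top;D\le r]=Br+o(r),\qquad \Pr[D_3\le r]=o(r).$$

For a ReLU network, these expansions hold if ties have probability zero, three-way ties have codimension at least two, and the normals to the decision boundary span $\mathbb R^k$.

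### 3.5 Proofs

We state the lemmas and theorems here and prove them in the appendix.

#### 3.5.1 Solving the Evolution Equation

Let $F(\omega,Q)=\sum_y\nabla_\omega p_y\nabla_\omega p_y^\top/p_y$ be the Fisher information of a label.

**Lemma 3.1.** *For $P\preceq Q\prec I$,*
$$\nabla H_{\mu,P}(Q)=\int F(\omega,Q)\,(\mu*\gamma_{Q-P})(d\omega).$$
*If $\mu$ is a probability measure, this gradient is nondecreasing in $Q$ and lies between $0$ and $L^2I$. Moreover, $H_{\mu,P}$ is a limit, uniformly in $\mu,P,Q$, of functions whose gradients are Lipschitz and have these two properties on all of $[P,I]$.*

A Lipschitz function $f$ has *monotone gradient* if $\nabla f(\Lambda)\preceq\nabla f(\Lambda')$ whenever $\Lambda\preceq\Lambda'$ are points of differentiability.

**Lemma 3.2.** *Let $H_a=H_{\mu_a,P(a)}$ be a measurable family, with each $\mu_a$ a probability measure. Let $f$ be Lipschitz on $[0,\alpha]\times\{\Lambda\succ\bar\lambda I\}$, with $f(0,\cdot)=\psi$ and each $f(a,\cdot)$ having monotone gradient. Suppose that $\nabla f\in[P(a),I]$ and (1) hold almost everywhere.*

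*If $P_*\succeq P(a)$ for almost all $a$ and $\nabla f(\alpha,\cdot)\in[P_*,I]$, then*
$$f(\alpha,\Lambda)=\max_{Q\in[P_*,I]}\Big\{\Lambda\cdot Q+\int_0^\alpha H_a(Q)\,da-R(Q)\Big\}.\tag{2}$$
*Also, for $a<a'$, wherever the gradients exist,*
$$\nabla f(a',\Lambda)\preceq\nabla f\big(a,\Lambda+(a'-a)L^2I\big).\tag{3}$$

In particular, $f(\alpha,\cdot)$ is convex. Its subgradients are the convex combinations of the maximizers in (2).

#### 3.5.2 The Limit of an Arbitrary Learner

**Lemma 3.3.** *For a regular run, every typical sequence has a subsequence with the following properties. There are a nondecreasing, left-continuous path $Q:[0,\alpha]\to[0,I]$ with $Q(0)=0$, probability measures $\Gamma_a$, and a Lipschitz function $f$ such that:*

1. *$Q_{\lfloor ad\rfloor}\to Q(a)$ for almost all $a$, and $\frac1d\sum_{t<n}\delta_{(t/d,z_t)}\to da\,(\Gamma_a*\gamma_{I-Q(a)})$ weakly.*
2. *For every $a$, $\ \int_0^a\Gamma_u*\gamma_{Q(a)-Q(u)}\,du\le\beta\gamma_{Q(a)}$.*
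3. *$f_{\lfloor ad\rfloor}(\Lambda)\to f(a,\Lambda)$ locally uniformly, and $f(0,\cdot)=\psi$. Each $f(a,\cdot)$ has monotone gradient with values in $[Q(a),I]$. Equation (1) holds almost everywhere with $H_a=H_{\Gamma_a,Q(a)}$.*
4. *$Q_n^\Lambda\to\nabla f(\alpha,\Lambda)$ for almost all $\Lambda$. Suppose $\Lambda_d\to\Lambda\succ\bar\lambda I$ is fixed in advance and $\mathcal O_n^{\Lambda_d}$ is pure with probability tending to one. Then every limit point of $Q_n^{\Lambda_d}$ is a subgradient of $f(\alpha,\cdot)$ at $\Lambda$.*

Thus (2) holds at every time $a$, with $P_*=Q(a)$, however the queries were chosen.

#### 3.5.3 Results

**Theorem 3.1 (Optimal learning curve).** *Let $0<\alpha\le\beta$. Then*
$$\liminf_{d\to\infty}\mathrm{OPT}_d(\alpha,\beta,\lambda)\ge E(\alpha,\beta,\lambda_2)\qquad(0\le\lambda<\lambda_2),$$
$$\limsup_{d\to\infty}\mathrm{OPT}_d(\alpha,\beta,\lambda)\le E(\alpha,\beta,\lambda_1)\qquad(0\le\lambda_1<\lambda).$$
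*Consequently $\mathrm{OPT}_d(\alpha,\beta,\lambda)\to E(\alpha,\beta,\lambda)$ for all but countably many $\lambda>0$. The upper bound is attained within any fixed tolerance using a number of batches independent of $d$, each selected from the margins and overlap alone.*

For the two consequences, take $\pi=\gamma_I$. Define
$$\mathcal I(Q)=H_{\rm pass}(Q)-H_{\rm pass}(0),\qquad\alpha_c=\inf_{0\ne Q\in[0,I]}R(Q)/\mathcal I(Q).$$

**Theorem 3.2 (Onset of learning).** *Let $\lambda=0$.*

- *If $\alpha<\alpha_c$, then for every $\beta$ and every sequence of learners, the posterior law of a fresh point's label converges in probability to $p(0,0)$, the marginal label law. Hence $\mathrm{OPT}_d(\alpha,\beta,0)\to\mathcal E(0)$.*
- *If $\alpha>\alpha_c$, random sampling achieves asymptotic log-loss strictly below the entropy of $p(0,0)$.*

*The threshold $\alpha_c$ is positive exactly when $\mathbb E[z\varphi_y(z)]=0$ for all $y$.*

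This condition holds for every network with $g(z)=g(-z)$, including XOR-type networks.

**Theorem 3.3 (Inverse-error law).** *Fix $\lambda>0$. Let $g$ satisfy Assumption 3, with $\ell$-Lipschitz logit differences, and generate labels from $g/T$. Put $\kappa=\ell^2p_0\|B^{-1}\|_{\rm op}$. As $T\downarrow0$,*
$$\frac{\ln2-o(1)}{2\,\mathrm{Err}}\le\liminf_{\epsilon\downarrow\mathrm{Err}}\mathrm{DE}(\epsilon)\le\limsup_{\epsilon\downarrow\mathrm{Err}}\mathrm{DE}(\epsilon)\le\frac{\kappa\ln2+o(1)}{2\,\mathrm{Err}}.$$
*The lower bound is achieved by a two-stage plan that labels a random seed and then points with a small gap between the top two logits.*

For logistic regression, $\kappa=1$. The constant $(\ln2)/2\approx0.347$ lies inside the interval found by Mussmann and Liang.

## 4 Discussion and Related Work

Mussmann and Dasgupta (2022) proved a gain by a factor of the Bayes error for logistic regression on the sphere. Hanneke (2025) proved that the leading term of minimax agnostic label complexity improves by a factor of the best-in-class error, for every concept class. Neither result gives a learning curve at budgets proportional to the dimension.

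That regime has mainly been studied for linear classifiers, starting with Seung et al. (1992). Cui et al. (2019) derived replica predictions for the best subset of a perceptron pool, including subsets that can be found only by knowing the labels. Sorscher et al. (2022) and Kolossov et al. (2024) analyzed one selection step using an external model. Cui and Lu (2026) proved exact asymptotics for two-stage risk minimization with data reuse, and Cui et al. (2026) studied online selection schedules. Theorem 3.1 optimizes over all sequential learners and covers non-convex networks.

For random sampling, (2) is the replica formula proved for $k=1$ by Barbier et al. (2019). Aubin et al. (2018) obtained it for committee machines under a hypothesis on the interpolation path, which we do not need. Weak side information is a standard device for such models (Troiani et al., 2024).

The proof borrows several ideas:

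- the Hamilton–Jacobi approach to inference (Mourrat, 2020; Chen et al., 2022);
- paths that depend on the overlap (Barbier and Macris, 2019);
- adding one observation at a time through a conditional central limit theorem (Reeves and Pfister, 2019);
- removing posterior correlations with side information (Montanari, 2008; Eldan, 2020).

We add estimates that are uniform over query sequences, and a proof of (2) for time-dependent, non-convex $H_a$ that relies on the matrix order.

Mussmann and Liang suggested sampling at random until the model becomes accurate and then switching to uncertainty sampling. Theorems 3.2 and 3.3 support the two ends of that advice. Theorem 3.1 describes the optimum in between.

Our results assume Gaussian inputs, fixed first-layer width and known upper layers. The matching learner computes posterior means, and we do not claim it is efficient. We also do not claim equality in Theorem 3.1 at $\lambda=0$, where the learner may be unable to distinguish posterior modes that call for different queries.

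## A Appendix

### A.1 Fisher Information

*Proof of Lemma 3.1.* First replace $\varphi$ by $\varphi^\varepsilon=\varphi*\gamma_{\varepsilon I}$. Since $\log\varphi_y$ is Lipschitz, each derivative of $\varphi_y^\varepsilon$ is bounded by a constant times $\varphi_y^\varepsilon$. Further convolution preserves these bounds. So $F$ has bounded derivatives and we may differentiate under the integral.

The heat equation $\nabla_Qp_y=-\frac12\nabla_\omega^2p_y$ gives
$$2\sum_y\big(\nabla_Q+\tfrac12\nabla_\omega^2\big)(p_y\log p_y)=F.$$
This proves the gradient formula, and the gradient is Lipschitz. The calculation applies to $\varphi$ itself when $Q\prec I$. The uniform approximation follows because $\varphi^\varepsilon\to\varphi$ uniformly.

For $Q\preceq Q'$, draw $\omega\sim\mu*\gamma_{Q-P}$. Add independent Gaussians of covariances $Q'-Q$ and $I-Q'$ to obtain $\omega'$ and then $z$, and draw $y\sim\varphi(z)$. The three scores
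$$\nabla\log p_y(\omega,Q),\qquad\nabla\log p_y(\omega',Q'),\qquad\nabla\log\varphi_y(z)$$
are conditional expectations of the last one given increasing $\sigma$-fields. Their second-moment matrices therefore increase. The last matrix is $\mathbb E\operatorname{Cov}(\nabla g_y(z)\mid z)\preceq L^2I$. For $\varphi^\varepsilon$, add covariance $\varepsilon I$ to $z$. ∎

### A.2 Solving the Evolution Equation

*Proof of Lemma 3.2.*

**Smoothing.** Let $f^\delta(a,\Lambda)=\mathbb Ef(a,\Lambda+\delta M)$, where $M$ has a smooth density supported in $\{0\prec M\prec I\}$. Then $G=\nabla f^\delta$ is Lipschitz and monotone in $\Lambda$. Replace $H_a$ by approximations from Lemma 3.1 whose error vanishes with $\delta$.

Both $\nabla f(a,\Lambda+\delta M)$ and $G(a,\Lambda)$ lie between $G(a,\Lambda-\delta I)$ and $G(a,\Lambda+\delta I)$. Hence
$$|\partial_af^\delta-H_a(G)|\le Ce+o(1),\qquad e(a,\Lambda)=\operatorname{tr}\big[G(a,\Lambda+\delta I)-G(a,\Lambda-\delta I)\big].$$
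Here $o(1)$ refers to $\delta\to0$, and $C$ depends only on $L$ and $k$.

**A path with small error.** Fix $\Lambda$ and a finite set of shifts $\Delta$, including $0$, with $\Lambda+\Delta\succ\bar\lambda I$. Let $b_a(Q)$ be monotone and Lipschitz in $Q$, with $0\preceq b_a\preceq L^2I$. For small real $r$, solve
$$\Lambda_r(a)=\Lambda+rI+\int_a^\alpha b_u\big(G(u,\Lambda_r(u))\big)\,du.$$
By monotonicity, every Picard iterate satisfies $\Lambda_{r'}(a)-\Lambda_r(a)\succeq(r'-r)I$ for $r'>r$. So does the solution.

The function $v_a(r)=\operatorname{tr}G(a,\Lambda_r(a)+\Delta)$ is therefore nondecreasing, with values in $[0,k]$, and
$$e(a,\Lambda_r(a)+\Delta)\le v_a(r+\delta)-v_a(r-\delta).$$
The integral of the right side over $r\in[0,\sqrt\delta]$ is at most $2k\delta$. Thus some such $r$ gives $\int_0^\alpha e(a,\Lambda_r(a)+\Delta)\,da=O(\sqrt\delta)$ for all the shifts.

Call this path $\Lambda(a)$, and put $G_\Delta(a)=G(a,\Lambda(a)+\Delta)$. The chain rule gives, uniformly in $a$,
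$$f(\alpha,\Lambda+\Delta)-f^\delta(a,\Lambda(a)+\Delta)=\int_a^\alpha\big[H_u(G_\Delta)-b_u(G_0)\cdot G_\Delta\big]du+o(1).\tag{4}$$

**Lower bound.** Fix $\tilde Q\in[P_*,I]$ and choose
$$b_a(Q)=\int_0^1\nabla H_a\big((1-s)\tilde Q+sQ\big)\,ds.$$
Then $H_a(G_0)-b_a(G_0)\cdot G_0=H_a(\tilde Q)-b_a(G_0)\cdot\tilde Q$. Taking $a=0$ and $\Delta=0$ in (4),
$$f(\alpha,\Lambda)=\psi(\Lambda(0))-\Lambda(0)\cdot\tilde Q+\Lambda\cdot\tilde Q+\int_0^\alpha H_a(\tilde Q)\,da+o(1).\tag{5}$$
The first two terms sum to at least $-R(\tilde Q)$. This proves "$\ge$" in (2).

**Upper bound.** Let $\Lambda$ be a point of differentiability, with $Q=\nabla f(\alpha,\Lambda)$. Choose $b_a=\nabla H_a$. Use the shifts $\Delta=\pm hA$, where $A$ ranges over a positive semidefinite basis of the symmetric matrices.

The matrices $G_\Delta$ and $G_0$ are comparable, so monotonicity of $\nabla H_a$ gives
$$H_a(G_\Delta)-H_a(G_0)-\nabla H_a(G_0)\cdot(G_\Delta-G_0)\ge0.$$
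Subtract (4) at shift $0$ from (4) at shift $\Delta$. Since $G$ is monotone,
$$G_0(a)\cdot\Delta\le f^\delta(a,\Lambda(a)+\Delta)-f^\delta(a,\Lambda(a))\le f(\alpha,\Lambda+\Delta)-f(\alpha,\Lambda)+o(1).$$
Both signs of $\Delta$ are allowed. Letting $\delta\to0$ and then $h\to0$ shows that $G_0(a)\to Q$ uniformly in $a$. Hence (4) again gives (5), with $\tilde Q=Q$.

Along a subsequence, $\Lambda(0)\to\Lambda_*\succeq\Lambda$. Since $G_0(0)\to Q$ and $\psi$ is convex, $Q$ is a subgradient of $\psi$ at $\Lambda_*$. The first two terms of (5) thus tend to $-R(Q)$. This proves (2) almost everywhere, and continuity gives it everywhere.

**Proof of (3).** Put $\tilde f(u,\Lambda)=f(u,\Lambda+(a'-u)L^2I)$. Then
$$\partial_u\tilde f=H_u(\nabla\tilde f)-L^2\operatorname{tr}\nabla\tilde f,$$
which is a nonincreasing function of $\nabla\tilde f$. For $\Delta\succeq0$, the difference $\tilde f(u,\Lambda+\Delta)-\tilde f(u,\Lambda)$ is therefore nonincreasing in $u$. Comparing $u=a$ with $u=a'$ and letting $\Delta$ shrink gives (3). ∎

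### A.3 Pure Posteriors

If $\Sigma(s)$ is the posterior covariance of a bounded vector after a Gaussian observation of strength $s$, then
$$-\frac{d}{ds}\mathbb E\operatorname{tr}\Sigma(s)=\mathbb E|\Sigma(s)|^2$$
(see Reeves et al., 2018). Apply this conditionally on $\mathcal G_{t,s_*}$. Since $|W|^2\le2kd$, Markov's inequality gives
$$\int_{s_*}^\infty\Pr[\mathcal G_{t,s}\text{ is not pure}]\,ds\le2kd^{-1/2}.\tag{6}$$

Every interval of length $d^{-1/4}$ above $s_*$ therefore contains a level with failure probability $O(d^{-1/4})$. The same holds for the failure probability averaged over a set of times. Applying the argument along lines $\Lambda+sI$ shows that $\mathcal O_t^\Lambda$ is pure with probability tending to one after averaging over $\Lambda$, uniformly in $t$.

Now let $\mathcal G\subset\mathcal G'$ have means $m,m'$ and overlaps $Q,Q'$. The second moment of $\operatorname{vec}(m'-m)$ given $\mathcal G$ is at most $\operatorname{Cov}(\operatorname{vec}W\mid\mathcal G)$. Where $\mathcal G$ is pure, $m^\top(m'-m)/d$ thus has conditional mean square $O(d^{-1/4})$. Consequently, in probability on that event,
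$$m^\top m'/d=Q+o(1),\qquad (m'-m)^\top(m'-m)/d=Q'-Q+o(1).\tag{7}$$
In particular, $Q\preceq Q'+o(1)I$. We may take $m'=W$, in which case $Q'=I+o(1)$.

### A.4 Adaptively Chosen Projections

For finite measures, let $\operatorname{dist}(\mu,\nu)=\int|\hat\mu-\hat\nu|\,d\gamma_I$, where hats denote Fourier transforms. By Lévy's theorem, convergence to a finite measure in this distance is equivalent to weak convergence.

**Lemma A.1.** *The following limits hold in probability.*

**(a)** *In a regular run, let $U_t$ be $W-m_t$ or $m_t^\Lambda-m_t$. For fixed $\theta_0\in\mathbb R$ and $\theta_1,\theta\in\mathbb R^k$,*
$$\frac1d\sum_{t<n}e^{\mathrm i(\theta_0t/d+\theta_1\cdot\omega_t)}\Big(e^{\mathrm i(U_t\theta)\cdot x_{i_{t+1}}}-e^{-|U_t\theta|^2/2d}\Big)\to0.$$

**(b)** *Summing over the times when $\mathcal O_t^\Lambda$ is pure,*
$$\frac1d\sum_t\big|\Pr[y_{t+1}=y\mid\mathcal O_t^\Lambda]-p_y(\omega_t^\Lambda,Q_t^\Lambda)\big|\to0.$$

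**(c)** *Let $\mathcal G=\mathcal G_{t,s}$ have mean $m$ and overlap $Q$. Let $\mathcal S$ be a $\mathcal G$-measurable set of unlabeled indices. On the event that $\mathcal G$ is pure, uniformly in these choices,*
$$\operatorname{dist}\Big(\frac1d\sum_{i\in\mathcal S}\delta_{W^\top x_i},\ \frac1d\sum_{i\in\mathcal S}\delta_{m^\top x_i}*\gamma_{I-Q}\Big)\to0.$$

**(d)** *On the same event, a fresh point satisfies $\Pr[y\mid x,\mathcal G]-p_y(m^\top x,Q)\to0$. Hence the Bayes error given $\mathcal G$ is $\mathcal E(Q)+o(1)$.*

*Proof.* **One independent point.** Let $\nu$ be a law of $(A,U)\in\mathbb C\times\mathbb R^d$ with $|A|\le1$ and $\|\mathbb E_\nu UU^\top\|_{\rm op}\le Cd^{3/4}$. Call $x$ *exceptional* for $\nu$ if
$$\big|\mathbb E_\nu A\big(e^{\mathrm iU\cdot x}-e^{-|U|^2/2d}\big)\big|>\varepsilon.$$
The expression inside the modulus is $O(d^{3/8})$-Lipschitz in $x$. It has mean zero for $x\sim\mathcal N(0,I_d/d)$. By Gaussian concentration, $x$ is exceptional with probability at most $4e^{-c\varepsilon^2d^{1/4}}$.

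**All query sequences.** A *transcript* is a list of distinct pool indices with labels. Suppose each transcript is assigned a law $\nu$ that depends only on the transcript, its listed points and $(W,Y,\xi)$. If this law violates the moment bound, declare no point exceptional.

For a fixed transcript, each listed point is independent of its predecessors and of $(W,Y,\xi)$. Consider the event that some transcript has at least $\varepsilon d$ points that are exceptional for the preceding prefix. By a union bound, its probability is at most
$$(N|\mathcal Y|)^{N+1}\,2^N\big(4e^{-c\varepsilon^2d^{1/4}}\big)^{\varepsilon d}\to0.\tag{8}$$
This covers the transcript chosen by the learner.

**Part (a).** Drop the impure times, which contribute $o(1)$. Let $X_t$ be the remaining summands and $Z_t=\sum_{u<t}X_u$. Take $\nu$ to be the law of $(\overline{Z_t}/2N,U_t\theta)$ given $\mathcal G_t$.

By the form of the posterior, this law depends only on the transcript, its points and the revealed hint. It meets the moment bound at pure times. The first factor of $X_t$ is $\mathcal G_t$-measurable, so
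$$|\mathbb E[\overline{Z_t}X_t\mid\mathcal G_t]|\le2N\varepsilon$$
unless the next point is exceptional. The left side is always at most $4N$. Sum the inequality $|Z_{t+1}|^2-|Z_t|^2\le2\operatorname{Re}(\overline{Z_t}X_t)+4$ and apply (8). This gives $\mathbb E|Z_n|^2\le C\varepsilon d^2+o(d^2)$ for every $\varepsilon$.

**Part (c).** Append $\mathcal S$ to the transcript with dummy labels that the posterior ignores. Repeat the last argument with the fixed $\sigma$-field $\mathcal G$, the vector $(W-m)\theta$ and first factor $e^{\mathrm i\theta\cdot m^\top x_i}$. By (7),
$$|(W-m)\theta|^2/d=\theta^\top(I-Q)\theta+o(1).$$
Integrate over $\theta$.

**Parts (b) and (d).** Apply (8) to the observer's posterior, with $A=1$ and $U=(W-m_t^\Lambda)\theta$. Together with (7), this shows that the conditional law of $z_t-\omega_t^\Lambda$ approaches $\gamma_{I-Q_t^\Lambda}$, on average over pure times. The functions $\varphi_y(\omega+\cdot)$ are uniformly bounded and Lipschitz, which gives (b).

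A fresh point needs only the one-point estimate, and its margin has conditional law exactly $\gamma_Q$. This gives (d). ∎

### A.5 Convergence

*Proof of Lemma 3.3.* We pass to subsequences whenever needed.

**Overlaps and margins.** By (7), the distance from $Q_{t'}-Q_t$ to the positive semidefinite cone vanishes on average over $t<t'$. Take a weak limit of the empirical law of $(t/d,Q_t)$. Any two points $(a,Q),(a',Q')$ in its support with $a<a'$ satisfy $Q\preceq Q'\preceq I$.

Apart from countably many times, the support is therefore the graph of a nondecreasing path. Weak convergence to a law on a graph implies convergence in measure, and hence almost everywhere along a subsequence. Take the left-continuous version $Q(a)$, with $Q(0)=0$.

We have $\sum_t\mathbb E|\omega_t|^2\le\sum_{i\le N}\mathbb E|W^\top x_i|^2=O(d)$. So the measures $\frac1d\sum_t\delta_{(t/d,\omega_t)}$ are tight, with a limit $da\,\Gamma_a(d\omega)$. Lemma A.1(a) and (7), with $U_t=W-m_t$, give part 1.

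**Supply.** Given $W$, the vectors $W^\top x_i$ are independent with law $\gamma_{W^\top W/d}$. Their empirical measure, normalized by $d$, tends to $\beta\gamma_I$. The unlabeled portion at time $a$ thus tends to
$$\beta\gamma_I-\int_0^a\Gamma_u*\gamma_{I-Q(u)}\,du.$$
Apply Lemma A.1(c) and divide Fourier transforms by $\hat\gamma_{I-Q(a)}$. For almost all $a$, the unlabeled margin measures converge to
$$\beta\gamma_{Q(a)}-\int_0^a\Gamma_u*\gamma_{Q(a)-Q(u)}\,du.$$
This measure must be nonnegative. Left continuity extends part 2 to every $a$.

**Compactness of $f_t$.** The law of large numbers over rows gives $f_0\to\psi$ in probability. The truncation has no effect, since its event has posterior probability tending to one.

When $|\xi|^2\le2kd$, the first two $\Lambda$-derivatives of the exponent defining $f_t$ are locally $O(d)$. Hence the $f_t$ are uniformly locally Lipschitz, and their Hessians are locally bounded below by a constant.

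Also, $f_{t+1}-f_t=\frac2d\log\Pr[y_{t+1}\mid\mathcal O_t^\Lambda]$, and this logarithm has bounded conditional second moment. Doob's inequality gives, in probability and uniformly in $t$,
$$f_t(\Lambda)=f_0(\Lambda)-\frac2d\sum_{u<t}\operatorname{Ent}\big(\Pr[y_{u+1}=\cdot\mid\mathcal O_u^\Lambda]\big)+o(1),\tag{9}$$
where $\operatorname{Ent}$ is Shannon entropy.

Apply (9) on a countable dense set of $\Lambda$. By Arzelà–Ascoli there is a locally uniform limit $f$, Lipschitz in $a$. The Hessian bound implies that gradients converge wherever $f(a,\cdot)$ is differentiable.

**The gradient is the overlap.** Suppose $\mathcal O=\mathcal O_t^\Lambda$ is pure, with mean $m$ and overlap $Q$. Since $W^\top Y'/d-S^2\to0$ in $L^1$, conditioning on $\mathcal O$ gives $m^\top Y'/d=S^2+o(1)$. By (7), $m^\top W/d=Q+o(1)$. Therefore
$$m^\top\xi/d=(I-Q)S+o(1).$$
Differentiate in a symmetric direction $\Delta$, so that $S\dot S+\dot SS=\Delta$. We obtain
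$$\begin{aligned}\nabla f_t\cdot\Delta&=\frac2d\,m\cdot(W\Delta+\xi\dot S)-\frac1d\mathbb E[W^\top W\mid\mathcal O]\cdot\Delta\\&=2Q\cdot\Delta+(I-Q)\cdot\Delta-\operatorname{tr}\Delta+o(1)\\&=Q\cdot\Delta+o(1).\end{aligned}\tag{10}$$
Thus $Q_{\lfloor ad\rfloor}^\Lambda\to\nabla f(a,\Lambda)$ almost everywhere. By (7), this limit lies in $[Q(a),I]$. Continuity of $f$ and left continuity of $Q$ extend the inclusion to every $a$. In particular, $f$ is Lipschitz.

**The gradient is monotone.** Give the observer two further Gaussian observations with independent noises and strengths $\Delta,\Delta'\succ0$. Given everything except the observer's noise, $f_t$ is $O(d^{-1/2})$-Lipschitz in that noise. By Gaussian concentration, changing the noise used to realize a given strength changes $f_t$ by $o(1)$. Hence
$$f_t(\Lambda+\Delta+\Delta')-f_t(\Lambda+\Delta)-f_t(\Lambda+\Delta')+f_t(\Lambda)=\frac2d\log\mathcal R+o(1).$$
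Here $\mathcal R$ is the joint density of the two observations given $\mathcal O_t^\Lambda$, divided by the product of its marginals.

Since $\mathbb E\mathcal R^{-1}\le1$, we have $\Pr[\log\mathcal R<-\varepsilon d]\le e^{-\varepsilon d}$. So the second difference is nonnegative in the limit, first for a countable dense set of parameters and then for all. Thus $f(a,\cdot)$ has monotone gradient.

**The equation.** Apply Lemma A.1(a) with $U_t=m_t^\Lambda-m_t$. For almost every $\Lambda$, (7) gives
$$\frac1d\sum_t\delta_{(t/d,\omega_t^\Lambda)}\to da\,\big(\Gamma_a*\gamma_{\nabla f(a,\Lambda)-Q(a)}\big).$$
Insert this and Lemma A.1(b) into (9). The result is
$$f(a,\Lambda)=\psi(\Lambda)+\int_0^aH_u(\nabla f(u,\Lambda))\,du,$$
which completes part 3.

Finally, $f(\alpha,\cdot)$ is convex by Lemma 3.2. The Hessian bound makes every limit point of $\nabla f_n(\Lambda_d)$ a subgradient. Equation (10) at time $n$ proves part 4. ∎

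### A.6 Main Bound

*Proof of Theorem 3.1.*

**Every learner gives a plan.** We may assume the learner uses $n=\lfloor\alpha d\rfloor$ labels. By (6), some constant level $s_t\in[\lambda,\lambda+d^{-1/4}]$ makes the run regular, with $\bar\lambda=\lambda$.

Fix $s'\in(\lambda,\lambda_2)$. Choose $s'_d\to s'$ such that $\mathcal G_{n,s'_d}$ is pure with probability tending to one, and call its overlap $Q^{\rm fin}_d$. Extra information cannot increase the Bayes error. By Lemma A.1(d), the learner's error is at least $\mathbb E\,\mathcal E(Q_d^{\rm fin})-o(1)$.

Take a limit as in Lemma 3.3, along which $Q_d^{\rm fin}\to Q^{\rm fin}$. By part 4, $Q^{\rm fin}$ is a subgradient of $f(\alpha,\cdot)$ at $s'I$. It suffices to construct a plan for $(\alpha,\beta,\lambda_2)$ that ends at $Q^{\rm fin}$.

Choose $K$ with $L^2\alpha/K<\lambda_2-\lambda$, and put $a_j=j\alpha/K$. Define $\mu_0=0$, $P_0=0$, $P_{K+1}=Q^{\rm fin}$, and for $1\le j\le K$,
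$$P_j=Q(a_j),\qquad \mu_j=\int_{a_{j-1}}^{a_j}\Gamma_a*\gamma_{P_j-Q(a)}\,da.$$
The levels increase and the total mass is $\alpha$. The supply condition is part 2 of Lemma 3.3.

For progress, note that $\Phi_j=\int_0^{a_j}H_a\,da-R$. Let $s\ge\lambda_2$. By (2), every maximizer of $s\operatorname{tr}Q+\Phi_j(Q)$ is a subgradient of $f(a_j,\cdot)$ at $sI$. It is therefore a convex combination of limits of nearby gradients.

- For $j<K$, these gradients dominate $Q(a_{j+1})=P_{j+1}$, by (3) and part 3 of Lemma 3.3.
- For $j=K$, they dominate $Q^{\rm fin}$, by monotonicity and $s>s'$.

Hence $\mathcal E(Q^{\rm fin})\ge E(\alpha,\beta,\lambda_2)$, proving the lower bound.

**Every plan gives a learner.** Fix a plan for $(\alpha,\beta,\lambda_1)$ and numbers $\lambda_1<r_0<\dots<r_J<\lambda$. At stage $j$, the learner proceeds as follows.

1. It reads the hint up to a deterministic level tending to $r_j$, chosen by (6) so that the posterior is pure with probability tending to one. It computes the mean $\hat m_j$ and overlap $\hat Q_j$.
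2. If $j=J$, it outputs the Bayes classifier.
3. Otherwise, it chooses a set $\mathcal S_j$ of $\lfloor d\mu_j(\mathbb R^k)\rfloor$ unlabeled points minimizing
$$\operatorname{dist}\Big(\frac1d\sum_{i\in\mathcal S_j}\delta_{\hat m_j^\top x_i}*\gamma_{I-\hat Q_j},\ \mu_j*\gamma_{I-P_j}\Big),$$
and labels them in uniformly random order.

We prove by induction that, in probability,
$$\text{(A}_j)\quad\hat Q_j\succeq P_j-o(1)I,\qquad\quad\text{(B}_j)\quad\frac1d\sum_{i\in\mathcal S_j}\delta_{W^\top x_i}\to\mu_j*\gamma_{I-P_j}.$$
Claim (A$_0$) is immediate.

Assume (A$_j$) and all earlier claims. Along a typical subsequence, $\hat Q_j\to\hat Q\succeq P_j$. By Lemma A.1(c) and division of Fourier transforms, the unlabeled margin measures converge to
$$\Big(\beta\gamma_{P_j}-\sum_{i<j}\mu_i*\gamma_{P_j-P_i}\Big)*\gamma_{\hat Q-P_j}\ \ge\ \mu_j*\gamma_{\hat Q-P_j}.$$
Partition $\mathbb R^k$ into small continuity sets and take the appropriate number of points from each. This gives subsets of the required size whose margin measures tend to the right side. The minimum in step 3 therefore vanishes, and Lemma A.1(c) gives (B$_j$).

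Now consider the run through stage $j$, of limiting length $\alpha_j$. For the analysis only, raise the hint level during each batch by at most $d^{-1/4}$. By (6), this can be done so that the run is regular, with $\bar\lambda=r_j$.

Apply Lemma 3.3. During a nonempty batch $i$, claim (A$_i$) and (7) give $Q(a)\succeq P_i$. Let $\bar\mu_i$ be $\mu_i$ normalized to mass one. Claim (B$_i$) and the random order give
$$\Gamma_a*\gamma_{I-Q(a)}=\bar\mu_i*\gamma_{I-P_i}.$$
Thus $\Gamma_a=\bar\mu_i*\gamma_{Q(a)-P_i}$, and $H_a$ is the restriction of $H_{\bar\mu_i,P_i}$ to $[Q(a),I]$. Also $\nabla f(\alpha_j,\cdot)\succeq P_j$, by (A$_j$), (7) and part 4.

We may therefore apply Lemma 3.2 with $P(a)=P_i$ during batch $i$ and $P_*=P_j$. It gives
$$f(\alpha_j,\Lambda)=\max_{Q\in[P_j,I]}\{\Lambda\cdot Q+\Phi_j(Q)\}.$$
By part 4, every limit point of $\hat Q_{j+1}$ is a convex combination of maximizers at $\Lambda=r_{j+1}I$. The progress condition gives (A$_{j+1}$).

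By (A$_J$) and Lemma A.1(d), the final error is at most $\mathcal E(P_J)+o(1)$. This proves the upper bound.

Finally, $E$ is nonincreasing in $\lambda$ by definition, so it has only countably many discontinuities. ∎

### A.7 Onset of Learning

For random sampling with $\bar\lambda=0$, part 1 of Lemma 3.3 gives $\Gamma_a=\gamma_{Q(a)}$. Lemma 3.2 with $P\equiv0$ then gives
$$f(\alpha,\Lambda)=\max_{Q\in[0,I]}\{\Lambda\cdot Q+\alpha H_{\rm pass}(Q)-R(Q)\}.\tag{11}$$

*Proof of Theorem 3.2.* **The threshold.** We have $R(Q)\ge|Q|^2/2$, and $R(Q)=O(|Q|^2)$ near zero. Lemma 3.1 gives $\mathcal I(Q)\ge F(0,0)\cdot Q$. So $\alpha_c>0$ forces $F(0,0)=0$. By Gaussian integration by parts, this is equivalent to $\mathbb E[z\varphi_y(z)]=0$ for all $y$.

Conversely, suppose $F(0,0)=0$. The smooth functions $\nabla_\omega p_y$ vanish at $(0,0)$, and $F$ is bounded. Hence
$$\operatorname{tr}F(\omega,Q)\le C(|\omega|^2+|Q|^2)\qquad(Q\preceq I/2).\tag{12}$$
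It follows that $\mathcal I(Q)=O(|Q|^2)$, so $\alpha_c>0$.

**Below the threshold.** Let $\alpha<\alpha_c$, and take a limit of any learner with $\bar\lambda=0$. Put $a_0=\sup\{a:Q(a)=0\}$. The supply bound forces $\Gamma_u=\delta_0$ for almost all $u<a_0$.

Suppose $a_0<\alpha$. For $a>a_0$, let $Q$ maximize $\int_0^aH_u\,du-R$ over $[Q(a),I]$. By (2), the maximum equals $\lim_{s\downarrow0}f(a,sI)$. By (1) and monotonicity of $H_u$, this is at least $\int_0^aH_u(Q(u))\,du$. Lemma 3.1 now yields
$$R(Q)\le a_0\mathcal I(Q)+\int F(\omega,Q)\cdot Q\,\nu(d\omega),\qquad\nu=\int_{a_0}^a\Gamma_u*\gamma_{Q-Q(u)}\,du.$$
The measure $\nu$ has mass $a-a_0$, and $\nu\le\beta\gamma_Q$ by the supply bound.

Since $a_0\mathcal I\le(a_0/\alpha_c)R$ and $F$ is bounded, $Q\to0$ as $a\downarrow a_0$. We may then apply (12) and Cauchy–Schwarz to obtain
$$\tfrac12(1-a_0/\alpha_c)|Q|^2\le C\sqrt{a-a_0}\,|Q|^2.$$
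For $a$ slightly above $a_0$, this forces $Q=0$ and hence $Q(a)=0$. That contradicts the definition of $a_0$.

Therefore $Q(\cdot)\equiv0$ and (11) holds. Its unique maximizer at $\Lambda=0$ is $Q=0$, so its subgradients at $sI$ vanish as $s\downarrow0$. By part 4 of Lemma 3.3 and Lemma A.1(d), the prediction with a small added hint is asymptotically arbitrarily close to $p(0,0)$ in $L^1$. The prediction without the hint is its conditional expectation, which proves the first claim.

**Above the threshold.** For random sampling, take expectations in (9) at $\Lambda=sI$ and use (11). Removing this hint changes the joint entropy of the labels by at most $\mathrm{MI}(W;Y(s))\le skd$. Letting $s\downarrow0$, the average predictive entropy over the $n$ queries tends to
$$\operatorname{Ent}(p(0,0))-\frac1{2\alpha}\max_Q\{\alpha\mathcal I(Q)-R(Q)\}.$$
The maximum is positive when $\alpha>\alpha_c$. Expected predictive entropy is nonincreasing in the sample size, which proves the second claim. ∎

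### A.8 Relating Data Efficiency to Error

*Proof of Theorem 3.3.* **Low-noise expansions.** Let $\sigma$ be the logistic function and $F(z)=F(z,I)$. Separating the two largest logits gives, almost everywhere,
$$1-\max_y\varphi_y=\sigma(-D/T)+O(e^{-D_3/T}),$$
$$T^2F(z)=\sigma'(D/T)\nabla D\nabla D^\top+O(e^{-D_3/T}).$$
For fixed $\rho>0$, put $\bar F=\mathbb EF(z)$ and $F_\rho=\mathbb E[F(z)\mid D\le\rho T]$. Integrate by parts and apply Assumption 3 with dominated convergence. This gives $\mathbb Ee^{-D_3/T}=o(T)$ and
$$\frac{\mathrm{Err}}T\to p_0\ln2,\qquad T\bar F\to\frac B2,\qquad T^2F_\rho\to\frac{\sigma(\rho)-1/2}{\rho p_0}\,B.\tag{13}$$

Fix $T$ small enough that $\bar F,F_\rho\succ0$. In the next three steps, $\alpha\to\infty$.

**Random sampling.** Couple $\omega\sim\gamma_Q$, $z$ and $y$ as in Section A.1. Then
$$H_{\rm pass}(I)-H_{\rm pass}(Q)=2\,\mathrm{MI}(y;z\mid\omega).$$
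This is positive for $Q\ne I$. Otherwise $\varphi$ would be constant along a nonzero direction, contradicting $\bar F\succ0$.

Let $Q$ maximize (11) at $sI$. Comparing it with $(1-\eta)I$ gives
$$\alpha\big(H_{\rm pass}(I)-H_{\rm pass}(Q)\big)+s\operatorname{tr}(I-Q)\le(\alpha L^2+s)k\eta+R((1-\eta)I).$$
Dividing by $\alpha+s$ shows that $Q\to I$, uniformly over $s\ge0$.

As $Q\to I$, the conditional scores of Section A.1 converge in $L^2$ to $\nabla\log\varphi_y(z)$. Indeed, $\omega\to z$, and that score can be approximated in $L^2$ by bounded continuous functions. Thus $\nabla H_{\rm pass}(Q)\to\bar F$. For fixed $s$, the first-order condition
$$(I-Q)^{-1}=(1+s)I+\alpha\nabla H_{\rm pass}(Q)$$
gives $\alpha(I-Q)\to\bar F^{-1}$.

Apply part 4 of Lemma 3.3 and Lemma A.1(d) at positive hint levels on either side of $\lambda$. For every $\eta>0$ and large $\alpha$, all limit points of the passive error lie between the two values
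$$\mathcal E\big(I-(1\pm\eta)(\alpha\bar F)^{-1}\big).\tag{14}$$

**Any active learner.** Here $L=\ell/(2T)$. By (3), the final overlap in Section A.6 is at most $\nabla\psi((s'+\alpha L^2)I)$. Since $\nabla\psi(\Lambda)=I-(I+\Lambda)^{-1}$, every $\beta$ satisfies
$$\liminf_d\mathrm{OPT}_d(\alpha,\beta,\lambda)\ge\mathcal E\Big(I-\frac I{1+s'+\alpha L^2}\Big).\tag{15}$$

**A two-stage plan.** Take $\mu_0=\sqrt\alpha\,\delta_0$ and $P_1=(1-v)I$. By the uniform convergence above, we can let $v\to0$ slowly enough that progress holds for all $s\ge0$ and $\alpha v\to\infty$. Take
$$\mu_1=(\alpha-\sqrt\alpha)\,\gamma_{P_1}(\,\cdot\mid D\le\rho T).$$
Supply holds when $\beta$ is a sufficiently large constant multiple of $\alpha$.

Any maximizer at the second stage satisfies $Q\prec I$, so small positive semidefinite perturbations are feasible. The first-order condition, Lemma 3.1 and convergence of the scores give
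$$(I-Q)^{-1}\succeq\nabla H_{\mu_1,P_1}(Q)\succeq\int F(\omega,P_1)\,\mu_1(d\omega)=\alpha(F_\rho+o(1)).$$
We can therefore take $P_2=I-(1+\eta)(\alpha F_\rho)^{-1}$. Theorem 3.1 gives
$$\limsup_d\mathrm{OPT}_d(\alpha,\beta,\lambda)\le\mathcal E\big(I-(1+\eta)(\alpha F_\rho)^{-1}\big).\tag{16}$$

**Comparison.** For $Q\prec I$, the law of $z$ given $\omega$ has full support. The optimal label is almost surely unique and is not constant, so $\mathcal E(Q)>\mathrm{Err}$. By (15), both label budgets diverge as $\epsilon\downarrow\mathrm{Err}$.

Suppose $F_\rho\succeq c\bar F$ and $L^2I\preceq C\bar F$. Monotonicity of $\mathcal E$ and (14)–(16) then give
$$c\le\liminf_{\epsilon\downarrow\mathrm{Err}}\mathrm{DE}(\epsilon)\le\limsup_{\epsilon\downarrow\mathrm{Err}}\mathrm{DE}(\epsilon)\le C.$$
By (13), we can choose $c$ and $C$ so that, as $T\downarrow0$,
$$c\,\mathrm{Err}\to2\ln2\,\frac{\sigma(\rho)-1/2}{\rho},\qquad C\,\mathrm{Err}\to\frac{\kappa\ln2}2.$$
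Let $\rho\downarrow0$ and use $\sigma'(0)=1/4$. ∎
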